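# On the Error of Support Vector Machines with Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features turn a kernel machine into a linear one in $D$ dimensions. Kernel values and ridge regression predictions are recovered at the Monte Carlo rate $D^{-1/2}$. For the predictions of a support vector machine only slower rates have been proved, and one might suspect the proofs. We show that the slowdown is real. With regularization constant $C$, the worst-case error of a single prediction is of order exactly $(C^3/D)^{1/4}$, for the Gaussian kernel and both standard embeddings. The error is a bias, so averaging independent models does not remove it: the embedding makes the classifier rely on a spurious coordinate that the exact classifier ignores. We also show that no data-independent embedding using the same number of bits, with any training procedure, improves this rate by more than a logarithmic factor.

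## 1 INTRODUCTION

A common way to train a kernel support vector machine (SVM) on a large dataset is to embed the data with the random features of Rahimi and Recht (2007) and call a linear solver. Let $k$ be a continuous, shift-invariant, positive-definite kernel on $\mathbb R^d$ with $k(x,x)=1$. Draw frequencies $\omega_j$ from its spectral distribution and phases $b_j$ uniformly from $[0,2\pi]$, all independently. For even $D$, the two usual embeddings are

$$
\tilde z(x)=\sqrt{\tfrac2D}\,\big(\sin\omega_j^{\mathsf T}x,\ \cos\omega_j^{\mathsf T}x\big)_{j\le D/2},
\qquad
\breve z(x)=\sqrt{\tfrac2D}\,\big(\cos(\omega_j^{\mathsf T}x+b_j)\big)_{j\le D}.
$$

We write $z$ for either one. Then $\|z(x)\|^2\le2$, and the error $f(x,x')=z(x)^{\mathsf T}z(x')-k(x,x')$ has mean zero.

Given points $x_1,\dots,x_n$ with labels $y_i=\pm1$, and a feature map $\Phi$, the SVM without offset minimizes

$$
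F(w)=\frac12\|w\|^2+\frac Cn\sum_{i=1}^n\big(1-y_i\langle w,\Phi(x_i)\rangle\big)_+ \tag{1}
$$

and predicts $\langle w,\Phi(x)\rangle$. Let $h$ be the predictor for the exact feature map of $k$, and $\hat h$ the predictor for $z$.

Sutherland and Schneider (2015) study how the error $f$ passes into the outputs of kernel methods. For ridge regression and the maximum mean discrepancy, their bounds preserve the rate $D^{-1/2}$. Their SVM bound, which extends one of Cortes et al. (2010), decays much more slowly and grows with $n$. They attribute this to looseness in the analysis. We ask whether some of it belongs to the SVM itself: *does $\hat h(x)$ approach $h(x)$ at the Monte Carlo rate, uniformly over training sets?*

It does not. For fixed $C\ge20$, the worst-case error on $n$ points is of order

$$
\min\big\{\sqrt{n/D},\ D^{-1/4}\big\}.
$$

The closest earlier results are upper bounds. Rubinstein et al. (2012) show that about $d/\varepsilon^4$ features suffice for uniform error $\varepsilon$ on a bounded domain. Köhler and Christmann (2022) prove $\|\hat h-h\|_\infty=O(C\|f\|_\infty^{1/2})$, along with an $L_p$ version. The exponent $1/4$ is thus known as an upper bound, but we know of no result showing that it is attained. A separate line of work bounds the risk of $\hat h$ (Rahimi and Recht 2008; Bach 2017; Sun et al. 2018), which can be small even when individual predictions change. Andoni et al. (2020) prove space lower bounds for evaluating or minimizing the linear SVM objective from a sketch of the whole dataset.

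Section 2.1 shows that the Monte Carlo rate holds for fixed coefficients and for the squared loss. Section 2.2 gives an upper bound for the SVM, improving the factor $C$ to $C^{3/4}$ and adapting to the effective dimension. Section 2.3 gives our main result, the matching lower bound. Section 3 extends the lower bound, up to a logarithm, to all data-independent embeddings.

## 2 PREDICTION ERROR

The error has two sources: the kernel changes, and so do the learned coefficients.

### 2.1 VARIANCE

Let $K$ be the exact Gram matrix. For fixed $\alpha\in\mathbb R^n$, put $f_\alpha(x)=\sum_i\alpha_if(x_i,x)$. Then

$$
\mathbb E f_\alpha(x)^2\le\frac2D\,\alpha^{\mathsf T}K\alpha. \tag{2}
$$

For $\breve z$, this is the variance of a mean of $D$ independent terms $\psi(x)\sum_i\alpha_i\psi(x_i)$, where $\psi(x)=\sqrt2\cos(\omega^{\mathsf T}x+b)$. Each has second moment at most $2\alpha^{\mathsf T}K\alpha$. For $\tilde z$ there are $D/2$ terms. Each is bounded by $|\sum_i\alpha_ie^{\sqrt{-1}\,\omega^{\mathsf T}x_i}|$, whose second moment is $\alpha^{\mathsf T}K\alpha$.

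With a smooth loss, retraining preserves this rate. For example, replace the hinge in (1) by half the squared error, and let $\alpha$ be the exact coefficients. Comparison with $w=0$ gives $\alpha^{\mathsf T}K\alpha\le C$. If $Z$ has columns $z(x_i)$, the approximate weight vector satisfies

$$
\hat w-Z\alpha=-\big(I+\tfrac CnZZ^{\mathsf T}\big)^{-1}\tfrac CnZ\,\big(f_\alpha(x_i)\big)_{i\le n}.
$$

Its squared norm is at most $\frac C{4n}\sum_if_\alpha(x_i)^2$, so (2) gives $\mathbb E|\hat h(x)-h(x)|^2\le(2C^2+4C)/D$ for every training set.

### 2.2 UPPER BOUND

All of our SVM bounds use the following form of the standard duality gap estimate. For a weight vector $w$ and $\theta\in[0,1]^n$, define the margins $m_i=y_i\langle w,\Phi(x_i)\rangle$ and

$$
w_\theta=\frac Cn\sum_i\theta_iy_i\Phi(x_i),
\qquad
G(w,\theta)=\frac Cn\sum_i\big|\theta_i-\mathbf 1\{m_i<1\}\big|\,|1-m_i|.
$$

**Proposition 1.** *For any feature map, any $w$ and any $\theta\in[0,1]^n$, the minimizer $w^*$ of (1) satisfies*

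$$
\|w^*-w\|^2+\|w^*-w_\theta\|^2\le\|w-w_\theta\|^2+2G(w,\theta).
$$

*Proof.* The $i$th summand of $G$ equals $(1-m_i)_+-\theta_i(1-m_i)$. Hence $F(w)=\frac12\|w-w_\theta\|^2+G(w,\theta)$ up to a term independent of $w$. Now use $F(w)-F(w^*)\ge\frac12\|w-w^*\|^2$ and $G(w^*,\theta)\ge0$. ∎

The optimality conditions for (1) provide a $\theta$ with $w^*=w_\theta$ and $G(w^*,\theta)=0$. For this $\theta$ we have $\|w^*\|^2=\frac Cn\sum_i\theta_im_i\le C$.

Let $d_\lambda=\operatorname{tr}K(K+n\lambda I)^{-1}$ be the effective dimension of the training set.

**Proposition 2.** *For every kernel as in Section 1, every training set, every test point $x$, and either embedding,*

$$
\mathbb E|\hat h(x)-h(x)|^2\le\frac{4C}D+4\min\left\{\sqrt{\frac{2C^3}D},\ \ \inf_{\lambda>0}C^2\Big(\lambda+\frac{16d_\lambda}D\Big)\right\}.
$$

*Proof.* Let $\theta$ be optimal for the exact problem and put $\alpha_i=\frac Cn\theta_iy_i$, so that $\alpha^{\mathsf T}K\alpha\le C$. Let $X=\|\hat w-Z\alpha\|^2$. Then

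$$
|\hat h(x)-h(x)|\le\sqrt{2X}+|f_\alpha(x)|. \tag{3}
$$

By (2), it suffices to bound $\mathbb EX$ by each term of the minimum.

Apply Proposition 1 with $\Phi=z$ and $w=w_\theta=Z\alpha$. Each summand of $G$ is 1-Lipschitz in the margin and vanishes at the exact margin. Therefore $X\le G\le\frac Cn\sum_i|f_\alpha(x_i)|$, and $\mathbb EX\le C\sqrt{2C/D}$. The second bound is proved in Appendix A.1. ∎

Since $X$ does not depend on $x$, (3) also bounds the uniform error by $\sqrt{2X}+C\|f\|_\infty$. The dimension and diameter of the domain enter only through the last term.

Since $d_\lambda\le n$, each fixed training set eventually has error $O(D^{-1/2})$. For the Gaussian kernel on a bounded domain of fixed dimension, truncating the Taylor series gives $d_\lambda=O(\log^d(1/\lambda))$. The Monte Carlo rate then holds up to logarithms, uniformly in $n$.

### 2.3 LOWER BOUND

From now on $k(x,x')=\exp(-\|x-x'\|^2/2)$.

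**Proposition 3.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $C\ge20$ and $D\ge C/c$, let $n\ge1/c$ be a multiple of 6, and put*

$$
R=\min\left\{\sqrt{\frac{Cn}D},\ \Big(\frac{C^3}D\Big)^{1/4}\right\}.
$$

*There are a training set of size $n$ and a test point $x^*$, all in the ball of radius 2 in $\mathbb R^{n+2}$, such that for either embedding*

$$
h(x^*)\le-cR
\qquad\text{and}\qquad
\Pr\big(\hat h(x^*)\ge cR\big)\ge1-\delta.
$$

*If $n\ge\sqrt{CD}/c$, then also $\mathbb E\hat h(x^*)\ge cR$.*

Together with Proposition 2, this determines the worst-case root mean squared error over all training sets. Up to absolute constants it is $(C^3/D)^{1/4}$, throughout the stated range of $C$ and $D$. It therefore reaches $\varepsilon$ only when $D$ is of order $C^3/\varepsilon^4$. For fixed $C$, the two propositions also give the dependence on $n$ claimed in the introduction.

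The training set is simple. For orthonormal vectors $u,v,e_1,\dots,e_n$, take

$$
x_i=y_i(\rho u+t_i\eta v)+re_i. \tag{4}
$$

The classes have equal size. In each class, two thirds of the points have $t_i=1$ and one third have $t_i=-1$. Thus $u$ determines the label, $v$ agrees with it only on a majority group, and $e_i$ is individual noise. Similar data are used to study spurious correlations by Sagawa et al. (2020) and Nagarajan et al. (2021).

The exact SVM places all four groups essentially at the kink of the hinge. Their sizes then have almost no effect, so it weights the majority and minority equally and ignores $v$.

After embedding, the noise spreads the margins over a width of about $r\sqrt{C/D}$. About half of each group falls inside the margin, so the groups are now weighted by size. This moves the predictor by about $C\eta$ in the direction $v$, but changes the training margins by only $C\eta^2$. The effect persists until $C\eta^2$ reaches the width $r\sqrt{C/D}$. With $r=1$, this allows $C\eta\approx(C^3/D)^{1/4}$. Appendix A.2 gives the proof.

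The error has a definite direction. When $n\ge\sqrt{CD}/c$ and $\delta<1/2$, both the average and the majority vote of many independently embedded SVMs converge to the label opposite to that of $h$.

The disagreement can also occur on the training data. Add $n/2$ copies of $x^*$ with each label, and double $C$. The new loss terms are minimized by any prediction in $[-1,1]$, and the proof shows that both predictions lie there with high probability once $D\ge C^3$. Neither classifier then changes, and they disagree on at least half of the training inputs.

## 3 OTHER EMBEDDINGS

One might hope to recover the Monte Carlo rate with better features, a smoothed loss, or a bias correction. The next result rules out all of these at once, measuring the size of an embedding in bits.

**Proposition 4.** *There is an absolute constant $c>0$ with the following property. Let $C\ge20$, and let $B\ge2$ be an integer with $C\log^3B\le cB$. There are a test point $v$ and a random training set of size $O(\sqrt{CB\log B})$, all in the ball of radius 2 in $\mathbb R^{64B+2}$, such that the following holds.*

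*Let $\mathcal Z:\mathbb R^{64B+2}\to\{0,1\}^B$ be any random map independent of the training set. Let $T$ be any randomized function of $\mathcal Z$, of $v$, and of the pairs $(\mathcal Z(x_i),y_i)$. Then*

$$
\Pr\left(|T-h(v)|\ge c\Big(\frac{C^3}{B\log^3B}\Big)^{1/4}\right)\ge\frac13.
$$

In fact $T$ cannot predict even the sign of $h(v)$ much better than chance. The proof, in Appendix B, encodes a partial version of the Boolean hidden hypermatching problem (Gavinsky et al. 2007; Verbin and Yu 2011) in the support vectors. The kink of the hinge computes majorities of hidden bits, and these are correlated with parities that a short code cannot retain. Andoni et al. (2020) use the Fourier spectrum of the hinge in a related way.

Random Fourier features nearly attain this bound. Round each entry of $\sqrt{D/2}\,z$ toward zero to a multiple of $1/D$. This uses $B=O(D\log D)$ bits and changes $f_\alpha$ by at most $4C/D$. For $D\ge C$, the first bound of Proposition 2 therefore survives with a larger constant, giving error $O((C^3\log B/B)^{1/4})$. This is within a factor $O(\log B)$ of Proposition 4.

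## 4 DISCUSSION

We have determined the worst-case error that random Fourier features cause in an SVM prediction. It is the fourth root of $C^3/D$, it comes from a bias, and it is nearly optimal among data-independent embeddings. The growth with $n$ in the bound of Sutherland and Schneider (2015) is partly real: for fixed $C$, the worst-case error grows like $\sqrt n$ until $n$ is about $\sqrt D$, and then stops. The choice between $\tilde z$ and $\breve z$ does not affect these rates.

These are worst-case statements about agreement with the exact SVM, and they do not imply a loss of classification accuracy. Two gaps remain. For $n\ll\sqrt{CD}$, Propositions 2 and 3 can differ by a factor of up to $\sqrt C$. We also do not know whether the logarithm in Proposition 4 is necessary.

## A PROOFS FOR PREDICTION ERROR (SECTION 2)

### A.1 PROOF OF PROPOSITION 2

It remains to show $\mathbb EX\le C^2(\lambda+16d_\lambda/D)$. We use an offset Rademacher argument in the style of Liang et al. (2015).

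Let $\hat K=Z^{\mathsf T}Z$ and $\Delta=\hat K-K$. Let $\hat\theta$ be optimal for the approximate problem, with coefficients $\hat\alpha$ and margins $\hat m_i$. The optimality conditions give $(\hat\theta_i-\theta_i)(\hat m_i-m_i)\le0$. Summing over $i$ gives $(\hat\alpha-\alpha)^{\mathsf T}(\hat K\hat\alpha-K\alpha)\le0$, that is,

$$
X=(\hat\alpha-\alpha)^{\mathsf T}\hat K(\hat\alpha-\alpha)\le-(\hat\alpha-\alpha)^{\mathsf T}\Delta\alpha.
$$

Write $X=2X-X$ and apply this inequality to the first term. We obtain

$$
X\le\sup_\beta\Big[\alpha^{\mathsf T}\Delta\alpha-\beta^{\mathsf T}\Delta\beta-(\beta-\alpha)^{\mathsf T}K(\beta-\alpha)\Big], \tag{5}
$$

where $\beta$ ranges over the box $0\le y_i\beta_i\le C/n$.

Put $M=D/2$ and $\psi_j=(\sqrt2\cos(\omega_j^{\mathsf T}x_i+b_j))_{i\le n}$. For either embedding, $\hat K$ is the average of two matrices distributed as $M^{-1}\sum_{j\le M}\psi_j\psi_j^{\mathsf T}$. For $\breve z$, split the features in half. For $\tilde z$, use the phases $b_j$ and $b_j+\pi/2$. The right side of (5) is convex in $\hat K$, so it suffices to bound its expectation for one such matrix.

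Symmetrization with independent signs $\epsilon_j$ gives

$$
\mathbb EX\le\mathbb E\sup_\beta\Big[\frac2M\sum_j\epsilon_j\big((\psi_j^{\mathsf T}\beta)^2-(\psi_j^{\mathsf T}\alpha)^2\big)-(\beta-\alpha)^{\mathsf T}K(\beta-\alpha)\Big].
$$

The contraction lemma of Meir and Zhang (2003) states that, for any function $a$, the quantity $\mathbb E\sup_\beta[a(\beta)+\sum_j\epsilon_jg_j(\beta)]$ does not decrease when each $g_j$ is replaced by a function whose increments are at least as large in absolute value. Since $|\psi_j^{\mathsf T}\beta|\le\sqrt2C$, this yields

$$
\mathbb EX\le\mathbb E\sup_\beta\big[\xi^{\mathsf T}(\beta-\alpha)-(\beta-\alpha)^{\mathsf T}K(\beta-\alpha)\big],
\qquad
\xi=\frac{4\sqrt2C}M\sum_j\epsilon_j\psi_j.
$$

On the box, $n\lambda\|\beta-\alpha\|^2\le\lambda C^2$. We may thus replace $K$ by $K+n\lambda I$ at a cost of $\lambda C^2$, and then maximize over all of $\mathbb R^n$. As $\mathbb E\xi\xi^{\mathsf T}=32C^2K/M$,

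$$
\mathbb EX\le\lambda C^2+\tfrac14\mathbb E\,\xi^{\mathsf T}(K+n\lambda I)^{-1}\xi=C^2\Big(\lambda+\frac{16d_\lambda}D\Big).\qquad∎
$$

### A.2 PROOF OF PROPOSITION 3

#### A.2.1 Parameters

Let $\gamma>0$ be small, and assume $n\ge\gamma^{-4}$ and $D\ge\gamma^{-4}C$. Constants in $O(\cdot)$ and $\asymp$ are absolute. We write $Y=O_P(a)$ if, for every $\delta>0$, some $M$ satisfies $\Pr(|Y|>Ma)\le\delta$ for all small enough $\gamma$, uniformly in $C,n,D$. "With high probability" means with probability tending to 1 as $\gamma\to0$, with the same uniformity.

In (4), choose

$$
\tau=\sqrt{\frac CD},\qquad r=\min\Big\{1,\frac{\gamma^2n\tau}C\Big\},\qquad\eta^2=\frac{\gamma r\tau}C,\qquad q=e^{-r^2},
$$

and define $\rho>0$ by $q(1-e^{-2\rho^2})=4/C$. As $C\ge20$, a solution exists, with $\rho\le1$, $\rho^2\ge2/C$ and $\rho^2\asymp1/C$.

We have $\tau\le\gamma^2$, $\tau/(rC)\le\gamma^2$ and $r/n\le\gamma^2\tau/C$. These imply

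$$
\frac{r^2}n+\frac{r^2}D\le2\gamma\eta^2,\qquad\tau\le\sqrt\gamma\,C\eta,\qquad\eta\le\gamma\min\{r,\rho\}. \tag{6}
$$

Group $(y,t)$ has center $\bar x_{yt}=y(\rho u+t\eta v)$ and size $n\pi_t/2$, where $\pi_+=2/3$ and $\pi_-=1/3$. Write $\bar x_i$ for the center of point $i$. Define

$$
x^*=v-\frac\eta{6\rho}u,\qquad H=\frac1{12}C\eta\sqrt q\,e^{-(1+\rho^2)/2}.
$$

Then $H\asymp C\eta$ and $\gamma^{3/2}R\le C\eta\le\sqrt\gamma R$. We will use the identity

$$
k^-(x,x'):=k(x,x')-k(x,-x')=2e^{-(\|x\|^2+\|x'\|^2)/2}\sinh(x^{\mathsf T}x'). \tag{7}
$$

It gives

$$
\frac C4\sqrt q\,k^-(x^*,\bar x_{+t})=(6t-1)H\,(1+O(\gamma)). \tag{8}
$$

The average of $6t-1$ is $-1$ under equal weights and $+1$ under the weights $\pi_t$.

#### A.2.2 The Exact Classifier

The vectors $\Phi(x_i)-\sqrt q\,\Phi(\bar x_i)$ are mutually orthogonal and have squared norm $1-q\le r^2$. They are also orthogonal to $\Phi(x)$ for every $x$ in the span of $u$ and $v$. Set

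$$
w=\frac{C\sqrt q}{4(1+e^{-2\eta^2})}\sum_{y,t}y\,\Phi(\bar x_{yt}),
\qquad
\theta_i=\frac1{2\pi_{t_i}(1+e^{-2\eta^2})}\in[0,1].
$$

Every margin of $w$ equals $\frac C4q(1-e^{-2\rho^2})=1$, so $G(w,\theta)=0$. Moreover,

$$
\|w_\theta-w\|^2=\Big\|\frac Cn\sum_i\theta_iy_i\big(\Phi(x_i)-\sqrt q\,\Phi(\bar x_i)\big)\Big\|^2\le\frac{C^2r^2}n=O(\gamma H^2).
$$

Proposition 1 and (8) give

$$
h(x^*)=-H\,(1+O(\sqrt\gamma)). \tag{9}
$$

#### A.2.3 A Candidate for the Approximate Classifier

Divide the coordinates of $z$ into blocks, one for each frequency. Let $U_j=\omega_j^{\mathsf T}u$ and $V_j=\omega_j^{\mathsf T}v$, and let $\mathcal F$ be generated by these variables and the phases.

Say that a random vector has *scale* $\sigma$ if its $j$th block is a fixed function of $(U_j,V_j,b_j)$, the same for all $j$, with norm $O(\sigma D^{-1/2}(1+|U_j|+|V_j|))$. Such a vector has norm $O_P(\sigma)$, and the cubes of its block norms sum to $O_P(\sigma^3/\sqrt D)$. By Chebyshev's inequality, the inner product of vectors of scales $\sigma$ and $\sigma'$ is within $O_P(\sigma\sigma'/\sqrt D)$ of its mean.

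Define

$$
\mu_y=\sqrt q\sum_t\pi_tz(\bar x_{yt}),\qquad p=\mu_+-\mu_-,\qquad p'=\mu_++\mu_-,\qquad p^0=\sqrt q\,\big(z(\rho u)-z(-\rho u)\big).
$$

The vectors $p$ and $p^0$ have scale $\rho$, their difference has scale $\eta$, and $p'$ has scale 1. Also $\mathbb E\|p^0\|^2=8/C$, $\mathbb E\langle p,p'\rangle=0$ and $\mathbb E\|p'\|^2\asymp1$. Since $\rho/\sqrt D\asymp\tau/C$,

$$
\|p\|^2=\frac8C(1+O_P(\gamma)),\qquad\langle p,p'\rangle=O_P(\tau/C),
$$

and $\|p'\|\asymp1$ with high probability.

Let $w=Ap+A'p'$ solve $\langle w,p\rangle=2$ and $\langle w,p'\rangle=0$. Equivalently, $\langle w,\mu_y\rangle=y$ for both $y$. Then

$$
A=\frac2{\|p\|^2-\langle p,p'\rangle^2/\|p'\|^2}=\frac C4(1+O_P(\gamma)),
\qquad
A'=-A\frac{\langle p,p'\rangle}{\|p'\|^2}=O_P(\tau).
$$

By (8), $\langle p,z(x^*)\rangle$ has mean $\frac4CH(1+O(\gamma))$, and it deviates from this by $O_P(\tau/C)$. Using (6),

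$$
\langle w,z(x^*)\rangle=H\,(1+O_P(\sqrt\gamma)). \tag{10}
$$

We will show that the approximate SVM's weight vector $\hat w$ is close to $w$.

#### A.2.4 Distribution of the Margins

The variables $g_{ij}=\omega_j^{\mathsf T}e_i$ are independent standard normals, independent of $\mathcal F$. Write

$$
z(x_i)=\sqrt q\,z(\bar x_i)+\zeta_i.
$$

Given $\mathcal F$, the $j$th block of $\zeta_i$ is a centered, $r\sqrt{2/D}$-Lipschitz function of $g_{ij}$. Recall that a centered $\ell$-Lipschitz real function of a standard normal has variance at most $\ell^2$ and sub-Gaussian norm $O(\ell)$.

In group $(y,t)$, the margins of $w$ are

$$
m_i=1+\beta_{yt}+y\langle w,\zeta_i\rangle,\qquad\beta_{yt}=y\langle w,\sqrt q\,z(\bar x_{yt})-\mu_y\rangle.
$$

Given $\mathcal F$, they are independent and identically distributed within the group.

*The shift.* Put $a_y=z(\bar x_{y+})-z(\bar x_{y-})$, so that $|\beta_{yt}|\le|\langle w,a_y\rangle|$. This vector has scale $\eta$, and $|\mathbb E\langle z(\bar x),a_y\rangle|\le1-e^{-2\eta^2}$ for each of the four centers $\bar x$. Hence $\langle p,a_y\rangle=O_P(\eta^2+\eta\tau/C)$, while $\langle p',a_y\rangle=O_P(\eta)$. Therefore

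$$
\beta_{yt}=O_P(C\eta^2+\eta\tau)=O_P(\gamma r\tau). \tag{11}
$$

*The spread.* Let $\nu_{yt}$ be the conditional standard deviation of $\langle w,\zeta_i\rangle$. As a function of $w$, it is a seminorm bounded by $r\sqrt{2/D}\,\|w\|$. Thus $\nu_{yt}=O_P(r\tau)$. Since $\|w-Ap^0\|=O_P(C\eta+\tau)=O_P(\gamma\sqrt C)$, replacing $w$ by $Ap^0$ changes $\nu_{yt}$ by $O_P(\gamma r\tau)$.

For a lower bound, put $\varphi_j=\omega_j^{\mathsf T}\bar x_i$. Block $j$ contributes to $\langle p^0,z(x_i)\rangle$ the amount

$$
\frac{4\sqrt q}D\sin(\rho U_j)\sin(\varphi_j+rg_{ij})
\qquad\text{or}\qquad
-\frac{4\sqrt q}D\sin(\rho U_j)\sin(b_j)\cos(\varphi_j+b_j+rg_{ij}),
$$

for $\tilde z$ and $\breve z$ respectively. For a standard normal $g$ we have $\operatorname{Var}Q(g)\ge(\mathbb E\,gQ(g))^2=(\mathbb EQ'(g))^2$. Here the expected derivatives are

$$
\frac{4qr}D\sin(\rho U_j)\cos\varphi_j
\qquad\text{and}\qquad
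\frac{4qr}D\sin(\rho U_j)\sin(b_j)\sin(\varphi_j+b_j).
$$

Each is at least a constant times $r\rho/D$ when $\frac18\le U_j\le\frac14$, $|V_j|\le\frac14$ and, for $\breve z$, $|b_j-\frac\pi2|\le\frac14$. With high probability, a constant fraction of the blocks satisfy these conditions. The conditional variance of $\langle Ap^0,\zeta_i\rangle$ is then at least a constant times $C^2r^2\rho^2/D\asymp r^2\tau^2$. So for an absolute $c_0>0$, with high probability,

$$
\nu_{yt}\ge c_0r\tau. \tag{12}
$$

*Normal approximation.* The conditional third absolute moments of the block contributions to $\langle w,\zeta_i\rangle$ sum to

$$
O\big((r/\sqrt D)^3\big)\cdot O_P\big(C^{3/2}/\sqrt D\big)=O_P\big(r^3\tau^3/\sqrt D\big).
$$

By (12) and the Berry–Esseen theorem for independent summands, the conditional law of $y\langle w,\zeta_i\rangle/\nu_{yt}$ is within Kolmogorov distance $O_P(D^{-1/2})$ of the standard normal. By the Dvoretzky–Kiefer–Wolfowitz inequality, passing to the empirical law in the group costs a further $O_P(n^{-1/2})$.

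Let $\hat F_{yt}$ be the empirical distribution function of $(m_i-1)/\nu_{yt}$ in the group, and let $\mathcal N$ be the standard normal distribution function. Including the shift (11), we have

$$
\sup_s|\hat F_{yt}(s)-\mathcal N(s)|=O_P(\gamma). \tag{13}
$$

#### A.2.5 The Duality Gap

Put $\bar\theta_y=2(A+yA')/C=\frac12+O_P(\gamma)$. In each group $(y,t)$, set $\theta_i=1$ on the smallest margins and $\theta_i=0$ on the largest, with at most one fractional value, so that the group average is exactly $\bar\theta_y$.

Within a group, the nonzero differences $\theta_i-\mathbf 1\{m_i<1\}$ all have the same sign. By (13), their average absolute value is $O_P(\gamma)$. A difference is nonzero only if $(m_i-1)/\nu_{yt}$ lies between 0 and an empirical $\bar\theta_y$-quantile, and these quantiles are $O_P(\gamma)$, again by (13). Consequently

$$
G(w,\theta)=O_P(C\cdot\gamma\cdot\gamma r\tau)=O_P(\gamma H^2).
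$$

Since $w=\sum_yy(A+yA')\mu_y$, our choice of group averages gives

$$
w_\theta-w=\frac Cn\sum_i\theta_iy_i\zeta_i.
$$

A $D\times n$ matrix with independent centered entries of sub-Gaussian norm at most $\ell$ has expected squared operator norm $O(\ell^2(n+D))$ (Vershynin 2018, Theorem 4.4.5). Apply this given $\mathcal F$ to the matrix with columns $\zeta_i$, treating the sine and cosine rows separately for $\tilde z$. By (6),

$$
\mathbb E\sup_{\theta\in[0,1]^n}\Big\|\frac Cn\sum_i\theta_iy_i\zeta_i\Big\|^2=O\Big(C^2r^2\Big(\frac1n+\frac1D\Big)\Big)=O(\gamma H^2). \tag{14}
$$

Proposition 1 now gives $\|\hat w-w\|=O_P(\sqrt\gamma H)$. With (10),

$$
\hat h(x^*)=H\,(1+O_P(\sqrt\gamma)). \tag{15}
$$

Choosing $\gamma$ small in terms of $\delta$, and then $c$ small in terms of $\gamma$, the first two claims follow from (9) and (15).

#### A.2.6 The Mean

If $n\ge\gamma^{-2}\sqrt{CD}$, then $r=1$. Consider an orthogonal map that negates $u$ and $v$ and exchanges the $e_i$ of group $(y,t)$ with those of group $(-y,t)$. It preserves the training inputs and the law of $z$, and it reverses the labels. So $-\hat h(-x^*)$ has the same law as $\hat h(x^*)$.

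Let $Y=\frac12(\hat h(x^*)-\hat h(-x^*))$. Then $\mathbb EY=\mathbb E\hat h(x^*)$, and $Y/H\to1$ in probability by (15).

For each center $\bar x$, the variable $\langle z(\bar x),z(x^*)-z(-x^*)\rangle$ has mean $O(\eta)$ by (7). Its variance is $O(1/D)$, which is $O(\eta^2)$ by (6). Expanding

$$
\hat w=\frac Cn\sum_i\hat\theta_iy_i\big(\sqrt q\,z(\bar x_i)+\zeta_i\big)
$$

and using (14) gives $\mathbb EY^2=O(H^2)$. Thus $Y/H$ is uniformly integrable, and $\mathbb E\hat h(x^*)/H\to1$ uniformly as $\gamma\to0$. ∎

## B PROOFS FOR OTHER EMBEDDINGS (SECTION 3)

### B.1 PROOF OF PROPOSITION 4

#### B.1.1 The Training Set

Let $N=64B$, and let $L$ be the least odd integer with $L\ge\log_2N$. For a large absolute constant $\kappa$, put

$$
J=\lceil\kappa\sqrt{CNL}\rceil,\qquad\eta=J^{-1/2}.
$$

If $c$ is small enough in terms of $\kappa$, the hypothesis forces $B$ to be large and $JL\le N/2$. We work in $\mathbb R^N$ together with two further orthonormal directions $u,v$.

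Independently draw a uniform sign $\chi$, a uniform vector $a\in\{\pm1\}^N$, and uniformly random disjoint $L$-element sets $S_1,\dots,S_J\subset\{1,\dots,N\}$. Independently for each $j$, draw signs $(\epsilon_l)_{l\in S_j}$ uniformly subject to their product being $\chi$. Let $W_j$ be their sum, which is odd, and let $s_j=\operatorname{sign}W_j$. Let $g_j$ be the unit vector with entries $a_l\epsilon_l/\sqrt L$ on $S_j$ and zeros elsewhere.

The positive class consists of $J$ copies of $x_0=a/\sqrt{CN}$ and the $2J$ points

$$
p_{jt}=\rho u+t(\eta v+g_j),\qquad j\le J,\quad t=\pm1.
$$

The negative class consists of their negatives, so $n=6J$. With $\Lambda=1+\rho^2+\eta^2$, choose $\rho>0$ so that

$$
\frac C3e^{-\Lambda}\sinh\rho^2=1.
$$

This equation reads $1-e^{-2\rho^2}=6e^{1+\eta^2}/C$. It has a solution $\rho\le1$, because $C\ge20$ and $\eta^2\le1/20$.

#### B.1.2 The Exact Classifier

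Set $\theta=1$ on the copies of $\pm x_0$ and on the points $\pm p_{j,-s_j}$, and $\theta=0$ elsewhere. The corresponding predictor is the odd function

$$
h_\theta(x)=\frac C6\Big[k^-(x,x_0)+\frac1J\sum_jk^-(x,p_{j,-s_j})\Big].
$$

We check its margins with (7), noting that $x_0^{\mathsf T}g_j=W_j/\sqrt{CNL}$. At $x_0$, the sum over $j$ is negative, so

$$
h_\theta(x_0)\le\frac C3e^{-1/C}\sinh(1/C)\le\frac13.
$$

At the other positive points,

$$
h_\theta(p_{it})=\frac C3e^{-(\Lambda+1/C)/2}\sinh\frac{tW_i}{\sqrt{CNL}}
+\frac{Ce^{-\Lambda}}{3J}\sum_j\sinh\big(\rho^2-ts_j(\eta^2+\mathbf 1\{i=j\})\big).
$$

The second term is $1+O(C/J)$. The first has sign $ts_i$, and since $|W_i|\ge1$, its magnitude is at least an absolute constant times $\kappa C/J$. For large $\kappa$, therefore, $h_\theta(p_{it})<1$ exactly when $t=-s_i$.

Hence $G(w_\theta,\theta)=0$, and $h=h_\theta$ by Proposition 1. In particular,

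$$
h(v)=-\frac C3e^{-(1+\Lambda)/2}\sinh(\eta)\cdot\frac1J\sum_js_j.
$$

Given $\chi$, the $s_j$ are independent with mean $\chi\mu_L$. Here

$$
\mu_L=(-1)^{(L-1)/2}\,2^{1-L}\binom{L-1}{(L-1)/2}
$$

is the correlation between majority and parity on $L$ bits (O'Donnell 2014, Theorem 5.19), and $|\mu_L|\ge(2L)^{-1/2}$. By Chebyshev's inequality, except with probability $8L/J$,

$$
\operatorname{sign}h(v)=-\chi\operatorname{sign}\mu_L
\qquad\text{and}\qquad
|h(v)|\ge\frac{c_1C}{\sqrt{JL}}\ge c\Big(\frac{C^3}{B\log^3B}\Big)^{1/4}, \tag{16}
$$

where $c_1>0$ is absolute.

#### B.1.3 The Codes Hide the Sign

We need a standard bound on the parities retained by a short message (see Ben-Aroya et al. 2008), whose proof we include. Let $a$ be uniform on $\{\pm1\}^{N'}$ with $N'\ge32B$, let $M(a)$ take at most $2^{2B}$ values, and let $S$ be an independent uniform $L$-element set. Writing $a_S=\prod_{l\in S}a_l$, we claim that

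$$
\mathbb E\,\big|\mathbb E[a_S\mid M,S]\big|\le2^{-L}. \tag{17}
$$

For each value $m$ of $M$, define

$$
P_m(a)=\binom{N'}L^{-1}\sum_S\operatorname{sign}\big(\mathbb E[a_S\mid M=m]\big)\,a_S.
$$

The left side of (17) equals $\mathbb EP_{M(a)}(a)$, which is at most $\mathbb E\max_m|P_m(a)|$. Hypercontractivity states that $\|P\|_p\le(p-1)^{L/2}\|P\|_2$ for $p\ge2$ and every polynomial $P$ of degree at most $L$ on the cube (O'Donnell 2014, Theorem 9.21). Taking $p=1+2B/L$ and using $\binom{N'}L\ge(N'/L)^L$, we get

$$
\mathbb E\max_m|P_m|\le2^{2B/p}(p-1)^{L/2}\binom{N'}L^{-1/2}\le2^L\Big(\frac{2B}{N'}\Big)^{L/2}\le2^{-L}.
$$

This proves (17).

Now fix the map $\mathcal Z$. Give the estimator all of the $g_j$ exactly, together with $M(a)=(\mathcal Z(x_0),\mathcal Z(-x_0))$. This determines its original input. Given $a$, $\chi$ and the sets, the signs of $g_j$ are uniform subject to having product $\chi a_{S_j}$. The estimator is therefore a randomized function of

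$$
\big(M,\ S_1,\dots,S_J,\ \chi a_{S_1},\dots,\chi a_{S_J}\big).
$$

Fix $\chi$, and replace the last $J$ entries by independent uniform signs, one at a time. At step $j$, condition on the other sets and on the entries of $a$ in them. At least $N/2=32B$ uniform coordinates remain, and $S_j$ is a uniform $L$-element subset of them. By (17), the step changes the law by at most $2^{-L-1}$ in total variation.

The final law does not depend on $\chi$. The laws for $\chi=1$ and $\chi=-1$ are thus within total variation distance $J2^{-L}\le1/(2L)$, and every guess of $\chi$ fails with probability at least $\frac12-\frac1{4L}$.

Apply this to the guess $-\operatorname{sign}(T)\operatorname{sign}(\mu_L)$, taking $\operatorname{sign}0=1$. When it fails and (16) holds, we have $|T-h(v)|\ge|h(v)|$. This occurs with probability at least

$$
\frac12-\frac1{4L}-\frac{8L}J\ge\frac13.\qquad∎
$$
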